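\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\GG}{\mathbb G}
\newcommand{\var}{\mathrm{var}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\pr}[1]{\mathbb P\left(#1\right)}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Gaussian tails from half-space depth of growing order, with applications to convex M-estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the U-process of order $m$ indexed by half-spaces is uniformly close to a random linear functional whose norm has Gaussian tails with the exact constant. The result holds in dimension $d$ and at confidence level $1-e^{-t}$ whenever $m(d+t)$ is small compared to the sample size $N$. It requires only Lindeberg's condition on the one-dimensional marginals, and it confirms the conjectures of Minsker and Yao about the Hodges--Lehmann version of Tukey's median.

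Our main application concerns general convex M-estimation. Assume that the conditions of the classical central limit theorem hold uniformly over directions. We construct one estimator whose error is at most $1+\eps$ times that of the limiting Gaussian law, in all dimensions up to $cN$ and at all confidence levels up to $1-e^{-cN}$. The loss need not be smooth, and its gradient needs only uniformly integrable second moments.
\end{abstract}

\section{Introduction}
\label{section:intro}

Much of statistical practice rests on the fact that well-behaved estimators are nearly Gaussian. Let $X_1,\ldots,X_N$ be i.i.d. copies of $X$, let $\ell(x,\theta)$ be a loss that is convex in $\theta\in\R^d$, and let $\theta_\ast$ minimize the risk $\E\ell(X,\theta)$. Write $H$ for the Hessian of the risk and $\Sigma$ for the covariance of $\nabla\ell(X,\theta)$, both at $\theta_\ast$. The empirical risk minimizer $\widetilde\theta$ satisfies
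\[
\sqrt N\,\Sigma^{-1/2}H(\widetilde\theta-\theta_\ast)\xrightarrow{d}G\sim\mathcal N(0,I_d)
\]
under little more than the existence of $H$ and $\Sigma$ \citep{niemiro,hjort}. This statement concerns a fixed dimension and a fixed confidence level. At high confidence it can be badly misleading, already for the sample mean \citep{catoni}.

We study the following question: \emph{under the assumptions of the classical limit theorem, is there an estimator $\wh\theta$ such that}
\begin{equation}
\label{eq:goal}
\pr{\sqrt N\,\|\Sigma^{-1/2}H(\wh\theta-\theta_\ast)\|>(1+\eps)r}\le\pr{\|G\|>r}
\end{equation}
\emph{for all $r$ in the range $d\le r^2\le cN$?} The estimator may not depend on $r$, $H$ or $\Sigma$. For $r=\sqrt d+\sqrt{2t}$, the right-hand side is at most $e^{-t}$.

Existing results give up at least one feature of \eqref{eq:goal}. The theory of M-estimators in growing dimension relies on stronger moment or smoothness assumptions, and often on stronger restrictions on $d$ \citep{portnoy,heshao,spokoiny,ostrovskii}. Median of means methods allow heavy tails, but they are tuned to one confidence level and lose a constant factor \citep{lm2019,lm2020,bartl,depersin}.

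Sharp constants have been studied mainly for the mean. For $d=1$ and a prescribed confidence level they were obtained by \citet{catoni} and \citet{lv1}. See \citet{lv2} for very high dimensions and \citet{gupta} for fixed $d\ge2$. Univariate estimators that are sharp at many levels at once are due to \citet{devroye}, for bounded kurtosis and $t=o(N^{2/3})$, and to \citet{minsker}, for sufficiently smooth laws with more than $(3+\sqrt5)/2$ moments.

The last of these constructions uses U-statistics of growing order. For a symmetric function $h$ of $m$ variables, set
\[
U_{N,m}(h)=\binom Nm^{-1}\sum_{J\subseteq[N],\,|J|=m}h(X_j,\ j\in J).
\]
The work closest to ours is that of \citet{my}. They proved deviation inequalities for suprema of such statistics and used them to analyze $\wh\mu_{N,m}$, the Tukey median of the averages over all subsamples of size $m$. For isotropic elliptical laws with more than four moments, they showed that
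\begin{equation}
\label{eq:my}
\|\wh\mu_{N,m}-\mu\|\le(2+o(1))\left((1+\eps)\sqrt{\frac dN}+\sqrt{\frac{2t}N}\right)
\end{equation}
with probability at least $1-4e^{-t}$. Their conditions include $\max(d,t)m^2\le cN$ and $d\log(md)\ll\sqrt N$. They conjectured that the factor $2$ can be replaced by $1$ when $d$ grows very slowly, and that the maximal depth is within $o(\sqrt{m\max(d,t)/N})$ of $\frac12$. They also asked about distributions that are not elliptical.

\subsection{Preview of the main results}

Theorem \ref{thm:main} gives a positive answer to question \eqref{eq:goal}. The estimator is a point $\theta$ at which the origin has depth nearly $\frac12$ among the subsample averages of the gradients, for many subsample sizes at once. It tolerates adversarial outliers, and it comes with confidence sets that are essentially no larger than the Gaussian ellipsoids built from the true $H$ and $\Sigma$. Theorem \ref{thm:tukey} proves both conjectures of \citet{my} in the range $m(d+t)=o(N)$ and extends them to asymmetric laws.

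Both results rest on Theorem \ref{thm:process}. It says that the cloud of subsample averages, tested against half-spaces passing near its center, looks like a \emph{translate} of its population version. H\'ajek's projection alone does not give this conclusion, because the projection of a half-space indicator is not linear in the normal vector. Nor can the translation be the sample mean, whose tails are too heavy. We therefore do not exhibit the translation. We show that the process is almost additive on pairs of directions, and apply a dimension-free stability theorem for linear functionals due to \citet{kalton}. Linearity then allows us to recover the exact Gaussian constant from one-dimensional bounds.

The passage from means to general losses uses Lemma \ref{lemma:monotone}. It turns pointwise linearization of a random monotone map into uniform linearization on most subsamples, at a cost that is linear in $d$. It plays the role of the convexity lemma of fixed-dimensional asymptotics \citep{hjort}.

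Section \ref{sec:process} states the result on U-processes, and section \ref{sec:applications} gives its statistical consequences. All proofs are in the appendices.

\subsection{Notation}

The letters $C$ and $c_0$ denote positive absolute constants that may change from line to line. The Euclidean norm is $\|\cdot\|$, and $B$ is the closed unit ball of $\R^d$. The standard normal distribution function is $\Phi$, and $\phi_0=(2\pi)^{-1/2}$. We write $\bar\chi(r)=\pr{\|G\|>r}$. For a kernel $h$ of order $m$, we set $\E h=\E h(X_1,\ldots,X_m)$ and
\[
h^{(1)}(x)=\E h(x,X_2,\ldots,X_m)-\E h,\qquad\sigma^2(h)=m\,\var\big(h^{(1)}(X)\big).
\]
A statement holds ``with probability at least $p$'' if it holds on a measurable event of probability at least $p$. Our bounds hold on such events for every admissible choice of the estimator, so no measurable selection is needed.

\section{Deviation inequalities for the half-space U-process}
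\label{sec:process}

Let $\xi,\xi_1,\ldots,\xi_N$ be i.i.d. vectors in $\R^d$ with mean zero and identity covariance. Their law enters our bounds only through the Lindeberg function
\begin{equation}
\label{eq:g}
g(m)=\sup_{\|u\|=1}\E\left[\dotp\xi u^2\min\left(1,\frac{|\dotp\xi u|}{\sqrt m}\right)\right].
\end{equation}
For any fixed law, $g(m)$ decreases to $0$. If $\E|\dotp\xi u|^p\le K^p$ for some $p\in(2,3]$ and all unit $u$, then $g(m)\le K^pm^{1-p/2}$ in every dimension.

Put $S_J=|J|^{-1/2}\sum_{j\in J}\xi_j$ and $S_m=S_{[m]}$. For a unit vector $u$ and $y\in\R$, define
\[
F_m(u,y)=\pr{\dotp{S_m}u\ge y},\qquad
\wh F_m(u,y)=\binom Nm^{-1}\sum_{|J|=m}I\{\dotp{S_J}u\ge y\},
\]
and
\[
\GG_m(u,y)=\sqrt{\frac{2\pi N}m}\left(\wh F_m(u,y)-F_m(u,y)\right).
\]

\begin{theorem}
\label{thm:process}
For every $\alpha\in(0,1)$ there exists $c=c(\alpha)>0$ with the following property. Let $r\ge\sqrt d$, and assume that $g(m)\le c$ and $r^2m/N\le c$. Let $\mathcal M$ be the set of integers of the form $2^{-j}m$ that lie in $[\alpha m,m]$. Then, with probability at least $\pr{\|G\|\le r}$, there exists $Z\in\R^d$ such that $\|Z\|\le(1+\alpha)r$ and
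\[
\max_{n\in\mathcal M}\ \sup_{\|u\|=1,\ |y|\le c}\big|\GG_n(u,y)-\dotp Zu\big|\le\alpha r.
\]
\end{theorem}

With $r=\sqrt d+\sqrt{2t}$, the theorem applies when $m(d+t)/N$ is small. The inequality of \citet{my} covers all Euclidean classes but needs $m^2(d+t)/N$ to be small. \citet{ritzwoller} allow nearly linear $m$ for finite families of kernels, at the cost of logarithmic factors. Both compare a U-process with its H\'ajek projection. Theorem \ref{thm:process} compares it with a functional that is linear in $u$, and this is what removes the factor $2$ in \eqref{eq:my}. The same vector $Z$ serves several orders, which will free the estimator from the choice of a confidence level.

\section{Statistical applications: estimators with Gaussian tails}
\label{sec:applications}

Let $\psi(x,\theta)$ be a jointly measurable function such that $-\psi(x,\theta)$ is a subgradient of the convex function $\ell(x,\cdot):\R^d\to\R$ at $\theta$. The \emph{depth of order $m$} of a point $\theta$ is
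\[
D_m(\theta)=\inf_{\|u\|=1}\binom Nm^{-1}\sum_{|J|=m}I\Big\{\sum_{j\in J}\dotp{\psi(X_j,\theta)}u\ge0\Big\}.
\]
For $m=1$ this is the tangent depth of \citet{mizera}, which extends the regression depth of \citet{rousseeuw}. It does not change when $\psi$ is multiplied by an invertible matrix.

\subsection{The Hodges--Lehmann estimator in $\R^d$}

Let $X\in\R^d$ have mean $\mu$ and nonsingular covariance $\Sigma$, and take $\psi(x,\theta)=x-\theta$. The maximizers of $D_m$ form a convex set whose barycenter is $\wh\mu_{N,m}$. We use the notation of section \ref{sec:process} with $\xi=\Sigma^{-1/2}(X-\mu)$.

\begin{theorem}
\label{thm:tukey}
For every $\eps\in(0,1)$ there exists $c=c(\eps)>0$ with the following property. Let $r\ge\sqrt d$ and $\tau=r\sqrt{m/N}$. Assume that $\tau\le c$, that $g(m)\le c$, and that one of the following conditions holds:
\begin{enumerate}
\item[(a)] $g(m)\le c\tau$;
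\item[(b)] $\xi$ and $-\xi$ have the same law, and for every unit $u$ the variable $\dotp{S_m}u$ has a density within uniform distance $c$ of the standard normal density.
\end{enumerate}
Then, with probability at least $\pr{\|G\|\le r}$, every maximizer $\wh\mu$ of $D_m$ satisfies
\[
\sqrt N\,\|\Sigma^{-1/2}(\wh\mu-\mu)\|\le(1+\eps)r
\qquad\text{and}\qquad
\left|D_m(\wh\mu)-\tfrac12\right|\le\eps\tau.
\]
\end{theorem}

In the setting of \citet{my}, all the variables $\dotp\xi u$ have one symmetric law whose characteristic function decays polynomially. By the local limit theorem (proved in their appendix), condition (b) then holds for all large $m$. Therefore
\[
\|\wh\mu_{N,m}-\mu\|\le(1+o(1))\left(\sqrt{\frac dN}+\sqrt{\frac{2t}N}\right)
\]
with probability at least $1-e^{-t}$, whenever $m\to\infty$ and $m(d+t)=o(N)$. This bound and the bound on the depth prove their two conjectures, using only two moments. Condition (a) requires neither symmetry nor a density. If third moments of the marginals are bounded, it holds as soon as $m$ exceeds a constant multiple of $\sqrt{N/d}$.

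\subsection{Convex M-estimation}

Assume that $\psi(X,\theta_\ast)$ has mean zero and nonsingular covariance $\Sigma$, and let $H$ be a positive definite matrix. The standardized score is
\[
\bar\psi(x,v)=\Sigma^{-1/2}\psi\big(x,\theta_\ast+H^{-1}\Sigma^{1/2}v\big).
\]
Define $g$ by \eqref{eq:g} with $\xi=\bar\psi(X,0)$. For $|J|=m$, let
\begin{equation}
\label{eq:R}
R_J(v,u)=\frac1{\sqrt m}\sum_{j\in J}\Big\langle\bar\psi(X_j,0)-\bar\psi\Big(X_j,\frac v{\sqrt m}\Big),u\Big\rangle-\dotp vu,
\end{equation}
and set
\[
\omega(m)=\sup_{\|v\|\le1,\ \|u\|=1}\E\min\big(1,|R_{[m]}(v,u)|\big).
\]
The relation $\omega(m)\to0$ expresses the linearization of the score that is used in the classical proof of asymptotic normality, and it identifies $H$ as the Hessian. The supremum is \emph{outside} the expectation, so both $g$ and $\omega$ involve only sums of $m$ real random variables.

The estimator has two parameters, $m_0\le N$ and $\gamma>0$. For $m_j=2^jm_0\le N$, let
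\[
K_j=\left\{\theta:\ D_{m_j}(\theta)\ge\tfrac12-\gamma\right\}.
\]
Let $\wh\theta$ be any point of the last nonempty set in the sequence
\[
K_0,\quad K_0\cap K_1,\quad K_0\cap K_1\cap K_2,\quad\ldots
\]
If $K_0$ is empty, $\wh\theta$ is arbitrary. The idea of intersecting sets across scales comes from \citet{lepskii} and \citet{devroye}.

\begin{theorem}
\label{thm:main}
For every $\eps\in(0,1)$ and $\kappa\ge1$ there exist $\gamma,c>0$, depending only on $\eps$ and $\kappa$, with the following property. Assume that $\Sigma^{1/2}H^{-1}\Sigma^{1/2}$ has condition number at most $\kappa$ and that
\begin{equation}
\label{eq:assumption}
g(m_0)\le c,\qquad\sup_{m\ge m_0}\omega(m)\le c.
\end{equation}
Then for every $r>0$ with $d\le r^2\le cN/m_0$, the following statements hold together with probability at least $\pr{\|G\|\le r}$.
\begin{enumerate}
\item[(a)] $\sqrt N\,\|\Sigma^{-1/2}H(\wh\theta-\theta_\ast)\|\le(1+\eps)r$.
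\item[(b)] Let $m$ be the largest $m_j$ such that $r\sqrt{m_j/N}\le20\gamma/\eps$. The set
\[
\mathcal C=\left\{\theta:\ D_m(\theta)\ge\frac12-(1+\eps)r\sqrt{\frac m{2\pi N}}\right\}
\]
contains $\theta_\ast$, and $\sqrt N\,\|\Sigma^{-1/2}H(\theta-\wh\theta)\|\le(1+2\eps)r$ for all $\theta\in\mathcal C$.
\item[(c)] Statements (a) and (b) remain true if any $cr^2$ or fewer observations are replaced by arbitrary values.
\end{enumerate}
\end{theorem}

Let us verify the assumptions in some examples. Splitting $R_{[m]}$ into its mean and its fluctuation gives
\begin{multline}
\label{eq:omega}
\omega(m)\le\sup_{\|v\|\le m^{-1/2},\ \|u\|=1}\Big(\sqrt m\,\big|\dotp{\E\bar\psi(X,v)+v}u\big|\\
+\big\|\dotp{\bar\psi(X,v)-\bar\psi(X,0)}u\big\|_{L_2}\Big).
\end{multline}
Hence a finite $m_0$ exists for every fixed model in which $\E\psi(X,\cdot)$ has derivative $-H$ at $\theta_\ast$ and $\psi(X,\cdot)$ is $L_2$-continuous there. In the next three examples, $m_0$ does not depend on the dimension. Call a random vector $W$ \emph{$(p,K)$-regular} if $\|\dotp Wu\|_{L_p}\le K\|\dotp Wu\|_{L_2}<\infty$ for all $u$, where $p\in(2,3]$.

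\medskip\noindent\textbf{Mean.} Here $H=I_d$ and $\omega\equiv0$. The sets $K_j$ are affine equivariant, so we may assume that $\Sigma=I_d$ and $\kappa=1$. The only remaining assumption is $g(m_0)\le c(\eps)$.

\medskip\noindent\textbf{Least squares.} Let $X=(W,Y)$, $\psi=(Y-\dotp W\theta)W$ and $H=\E WW^T$. No linear model is assumed. Then $R_{[m]}(v,u)$ is a centered average of products of two marginals of $W$, and the product of their $L_2$ norms is at most $\sqrt\kappa$. If $W$ is $(p,K)$-regular, the inequality of \citet{vonbahr} gives $\omega(m)\le CK^2\sqrt\kappa\,m^{2/p-1}$. If $\psi(X,\theta_\ast)$ is also $(p,K)$-regular, then $m_0$ depends only on $\eps,\kappa,p,K$.

\medskip\noindent\textbf{Least absolute deviations.} Let $Y=\dotp W{\theta_\ast}+e$ with $W$ being $(p,K)$-regular. Assume that $e$ is independent of $W$ and has a continuous distribution function $F_e$ with $F_e(0)=\frac12$ and $F_e'(0)>0$. For $\psi=\sign(Y-\dotp W\theta)W$ we have $\Sigma=\E WW^T$, $H=2F_e'(0)\Sigma$ and $\kappa=1$. Condition on $W$ and apply H\"older's inequality. Both terms in \eqref{eq:omega} then tend to $0$ at a rate that depends only on $F_e,p,K$.

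\medskip
We close the section with comments on optimality.
\begin{enumerate}
\item[(i)] The factor $1+\eps$ cannot be replaced by a number less than $1$, for any $r$. Indeed, in the Gaussian location model the sample mean is minimax for the probability of each deviation, by Anderson's lemma. The range $r^2=O(N)$ cannot be extended either \citep{devroye}.
\item[(ii)] Suppose that a fraction $\eta\le c^2/m_0$ of the sample is corrupted. Part (c), applied with $r^2$ replaced by $\max(r^2,\eta N/c)$, bounds the error by $(1+\eps)\max(r/\sqrt N,\sqrt{\eta/c})$. The estimator does not need to know $\eta$.
\item[(iii)] Some uniformity assumption such as \eqref{eq:assumption} is unavoidable, even for the mean. Over all laws with finite variance, no estimator is sub-Gaussian at all confidence levels at once \citep{devroye}. Affine equivariant estimators lose a dimension-dependent factor even at a single level \citep{chen}. The next statement shows what can happen to the depth itself: averaging may fail to improve on the bound $\frac1{d+1}$ of the centerpoint theorem.
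\end{enumerate}

\begin{proposition}
\label{prop:rado}
For all $m$ and $d$ there is a law on $\R^d$, with finite moments of all orders and nonsingular covariance, such that no point has half-space depth greater than $\frac1{d+1}$ with respect to its $m$-fold convolution.
\end{proposition}

\section{Conclusion and discussion}

We showed that the Gaussian limit of a convex M-estimation problem describes an accuracy that can be attained in dimension proportional to $N$ and with exponentially small failure probability. No assumptions on the complexity of the loss are needed beyond convexity.

The results have three limitations. The estimator is based on half-space depth, and we do not know how to compute it in polynomial time. The constants $c$ and $\gamma$ were not optimized, and in Theorem \ref{thm:main} they depend on the condition number $\kappa$. Finally, the error is measured in the norm in which the limiting law is isotropic, so the bounds involve $d$ and not an effective rank.

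\appendix

\section{Technical background}

\subsection{Concentration bounds for U-statistics}

We use two classical facts. First, the decomposition of \citet{hoeffding48} gives
\begin{equation}
\label{eq:decomp}
\begin{gathered}
U_{N,m}(h)-\E h=\frac mN\sum_{i=1}^Nh^{(1)}(X_i)+\mathrm{Rem},\\
\sigma^2(h)\le\var(h),\qquad\E\,\mathrm{Rem}^2\le\frac{m^2}{N^2}\var(h),
\end{gathered}
\end{equation}
where the two terms are uncorrelated. Second, $U_{N,m}(h)$ is an average, over permutations of the sample, of means of $\lfloor N/m\rfloor$ independent copies of $h$ \citep{hoeffding63}. Hence the expectation of a convex function of a U-process is at most that of the corresponding empirical process. We call this \emph{Hoeffding's comparison}.

\begin{lemma}
\label{lemma:bernstein}
Let $|h|\le1$ and $T(h)=\sqrt{N/m}\,(U_{N,m}(h)-\E h)$.
\begin{enumerate}
\item[(a)] If $\delta\in(0,1)$ and $(1+\lambda^2)m/N\le c_0\delta^4$, then
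\[
\log\E e^{\lambda T(h)}\le\lambda^2(\sigma^2(h)+\delta)/2.
\]
\item[(b)] For all $a\in(0,1)$ and $K\ge1$ there is $c>0$ such that $\pr{|T(h)|>ar}\le e^{-Kr^2}$ whenever $r\ge1$, $\sigma^2(h)\le c$ and $r^2m/N\le c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $l=\lceil2/\delta\rceil$ and $k=\lfloor N/(lm)\rfloor\ge N/(2lm)$. We have $U_{N,m}(h)=U_{N,lm}(\bar h)$ for the kernel $\bar h=U_{lm,m}(h)$. By \eqref{eq:decomp}, $\var(\bar h)\le(\sigma^2(h)+1/l)/l$. Put $s=\lambda\sqrt{N/m}/k$. The assumption implies that $1/k$ and $|s|$ are at most $6\sqrt{c_0}\,\delta$. Hoeffding's comparison for $\bar h$ and Bernstein's bound on the moment generating function give
\[
\log\E e^{\lambda T(h)}\le\frac{ks^2\var(\bar h)}{2(1-|s|)}
\le\frac{\lambda^2}2\left(\sigma^2(h)+\frac\delta2\right)\frac{1+1/k}{1-|s|}.
\]
Since $\sigma^2(h)\le1$, part (a) follows if $c_0$ is small.

For (b), take $M=2(K+1)/a$, $\delta=a/(2M)$ and $\lambda=\pm Mr$. If $c$ is small, then $\sigma^2(h)\le\delta$ and (a) applies. Markov's inequality gives the bound $2\exp(-Mar^2+M^2r^2\delta)=2e^{-(K+1)r^2}$.
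\end{proof}

\begin{lemma}
\label{lemma:vc}
Let $p\in(0,1]$ and $s\ge d$. Consider the kernels $h=I\{S_m\in\mathsf H\}-I\{S_m\in\mathsf H'\}$ with $\E h^2\le p$, where each of $\mathsf H,\mathsf H'$ is empty or is an open or closed half-space. With probability at least $1-e^{-s}$, all of them satisfy
\[
|U_{N,m}(h)-\E h|\le C\left(\sqrt{p\log(e/p)\,\frac{ms}N}+\log(e/p)\,\frac{ms}N\right).
\]
For $p=1$, the right-hand side can be replaced by $C\sqrt{ms/N}$.
\end{lemma}

\begin{proof}
The class has covering numbers at most $(C/\delta)^{Cd}$ at scale $\delta$ in $L_2(Q)$, for every probability measure $Q$. Let $Y$ be the supremum of the absolute value of the centered empirical process based on $k=\lfloor N/m\rfloor$ independent copies of $S_m$. By \citet[Theorem 3.12]{koltchinskii},
\[
\E Y\le C\big(\sqrt{dp\log(e/p)/k}+d\log(e/p)/k\big).
\]
Talagrand's inequality \citep[chapter 12]{blm} gives $\|Y\|_{L_s}\le C(\E Y+\sqrt{sp/k}+s/k)$. Hoeffding's comparison transfers this moment bound to the U-process, and Markov's inequality yields the first claim. The second follows because the left-hand side is at most $2$.
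\end{proof}

\subsection{Almost additive functions}

The next result is a special case of a theorem of \citet{kalton}. We include a proof, based on the same doubling argument.

\begin{lemma}
\label{lemma:kalton}
Let $V:\R^d\to\R$ be bounded on $B$, with $V(\lambda u)=\lambda V(u)$ for all $\lambda\in\R$. Assume that
\[
|V(u+v)-V(u)-V(v)|\le\delta(\|u\|+\|v\|)\qquad\text{for all }u,v.
\]
Then there is $z\in\R^d$ such that $|V(u)-\dotp zu|\le4\delta\|u\|$ for all $u$.
\end{lemma}

\begin{proof}
Let $\vartheta$ be a finitely supported random unit vector with mean zero, and let $T_k$ be the sum of $2^k$ independent copies of it. Then $\E\|T_k\|\le2^{k/2}$, so
\[
\big|2^{-k-1}\E V(T_{k+1})-2^{-k}\E V(T_k)\big|\le\delta2^{-k/2}
\quad\text{and}\quad2^{-k}\E V(T_k)\to0.
\]
Summation gives $|\E V(\vartheta)|\le4\delta$. By Farkas' lemma, every finite subsystem of the inequalities $\dotp zu\le V(u)+4\delta$, $\|u\|=1$, has a solution. The inequalities for the coordinate vectors and their negatives define a compact set, so the whole system has a solution. Replacing $u$ by $-u$ gives the lower bound.
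\end{proof}

\subsection{Gaussian approximation and Gaussian tails}

The Berry--Esseen theorem in the form of \citet{feller} states that $|F_m(u,y)-\Phi(-y)|\le Cg(m)$. In particular,
\begin{equation}
\label{eq:BE}
\left|F_m(u,y)-\tfrac12+\phi_0y\right|\le Cg(m)+|y|^3.
\end{equation}
From \eqref{eq:g} we get $g(m)\le g(n)\le\sqrt{m/n}\,g(m)$ for $n\le m$. Restricting the expectation to $\{|\dotp\xi u|\ge\frac12\}$ shows that $g(m)\ge3/(8\sqrt m)$.

For $x\ge\sqrt d$, let $\mathcal I(x)=\frac12\big(x^2-d-d\log(x^2/d)\big)$. Then $\mathcal I(x)\le x^2/2$ and $0\le\mathcal I'(x)\le x$. By Stirling's formula, the density of $\|G\|$ at $x$ is at least $c_0x^{-1}e^{-\mathcal I(x)}$. Integrate this bound over $[r,r+1/r]$ and over $[r,(1+a)r]$. For $r\ge\sqrt d$ and $a\in(0,1]$ we obtain
\begin{equation}
\label{eq:chi}
\bar\chi(r)\ge c_0r^{-2}e^{-\mathcal I(r)},\qquad
\bar\chi(r)-\bar\chi((1+a)r)\ge c_0ae^{-2r^2}.
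\end{equation}
Moreover, since $d\log(1+a)\le ar^2$,
\begin{equation}
\label{eq:I}
\mathcal I((1+a)r)\ge\mathcal I(r)+a^2r^2/2.
\end{equation}

\section{Proofs of the main results}

\subsection{Proof of Theorem \ref{thm:process}}

For $u\in\R^d$, define the kernel $h_{n,u}=\frac12\|u\|\,\sign\dotp{S_n}u$ of order $n$, where $\sign(0)=0$. Set
\[
V_n(u)=\sqrt{2\pi N/n}\,\big(U_{N,n}(h_{n,u})-\E h_{n,u}\big).
\]
Then $V_n(\lambda u)=\lambda V_n(u)$ for all real $\lambda$. The first projections of these kernels are almost linear in $u$.

\begin{lemma}
\label{lemma:projection}
For all $u\in\R^d$,
$\big\|\sqrt n\,h_{n,u}^{(1)}(\xi)-\phi_0\dotp\xi u\big\|_{L_2}\le Cg(n)^{1/10}\|u\|$.
\end{lemma}

\begin{proof}
Assume that $\|u\|=1$. Write $g=g(n)$, $\zeta=\dotp{\xi_1}u$ and $S=\dotp{S_n}u$. Let $\delta=g^{1/5}\le1$ and $f(s)=\Phi(s/\delta)-\frac12$. With an independent standard normal variable $G_1$, the Berry--Esseen bound gives
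\[
\E(h_{n,u}-f(S))^2\le\E\Phi(-|S|/\delta)\le\pr{|S|\le\delta|G_1|}\le C(\delta+g).
\]
Since $\sigma^2(h)\le\var(h)$, replacing $h_{n,u}$ by $f(S)$ changes the left-hand side of the claim by at most $C\sqrt\delta$.

The first projection of $f(S)$ is the centered version of $\Gamma(\zeta/\sqrt n)$, where $\Gamma(y)=\E f(S-\zeta/\sqrt n+y)$. We have $0\le\Gamma'\le\delta^{-1}$ and $|\Gamma''|\le\delta^{-2}$. Therefore
\[
\big\|\sqrt n\,(\Gamma(\zeta/\sqrt n)-\Gamma(0))-\Gamma'(0)\zeta\big\|_{L_2}
\le\delta^{-2}\big\|\zeta\min(1,|\zeta|/\sqrt n)\big\|_{L_2}\le\delta^{-2}\sqrt g,
\]
and centering does not increase this norm. It remains to evaluate $\Gamma'(0)$. We have
\[
|\Gamma'(0)-\E f'(S)|\le\frac1{\delta^2\sqrt n}\le\frac{Cg}{\delta^2},\qquad
|\E f'(S)-\E f'(G_1)|\le\frac{Cg}\delta,
\]
where the second bound uses that $f'$ has total variation at most $1/\delta$. Finally, $\E f'(G_1)=\phi_0(1+\delta^2)^{-1/2}$. All the errors are at most $Cg^{1/10}$.
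\end{proof}

We now fix the parameters. Note that $r\ge1$ and $|\mathcal M|\le1+\log_2(1/\alpha)$. By \eqref{eq:chi}, there are $r_0,L\ge1$, depending only on $\alpha$, such that
\begin{align}
2\exp\big(-\mathcal I(r)-\alpha^2r^2/16\big)&\le\tfrac12\bar\chi(r)\quad\text{if }r\ge r_0,\label{eq:r0}\\
4|\mathcal M|e^{-Lr^2}&\le\tfrac12\big(\bar\chi(r)-\bar\chi((1+\alpha/2)r)\big).\label{eq:L}
\end{align}
Let $a'=\min(\alpha^2/48,\alpha/(4r_0))$ and $a=a'/44$. All quantities chosen below depend only on $\alpha$, and $c$ is chosen last. Recall that $g(n)\le c/\sqrt\alpha$ for $n\in\mathcal M$. Steps 1--3 discard at most $4|\mathcal M|$ events, each of probability at most $e^{-Lr^2}$.

\medskip\noindent\textbf{Step 1: continuity.}
Let $u,u'$ be unit vectors, and assume that $\|u-u'\|$, $|y|$ and $|y'|$ are at most $\rho<1$. Let $\mathsf H$ be $\{x:\dotp xu\ge y\}$ or its interior, and define $\mathsf H'$ from $(u',y')$ in the same way. If $g(n)\le\rho$, then
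\begin{align*}
\pr{S_n\in\mathsf H\triangle\mathsf H'}
&\le\pr{|\dotp{S_n}u|\le\rho+\rho^{2/3}}+\pr{|\dotp{S_n}{u-u'}|>\rho^{2/3}}\\
&\le C\rho^{2/3}.
\end{align*}
Also, $\sign(s)=I\{s\ge0\}+I\{s>0\}-1$. Apply Lemma \ref{lemma:vc} with $s=Lr^2$ and $p=C\rho^{2/3}$. After multiplication by $\sqrt{2\pi N/n}$, its bound is at most
\[
Cr\big(\sqrt{Lp\log(e/p)}+L\log(e/p)\sqrt c\big).
\]
This is at most $ar$ if $\rho$, and then $c\le\rho$, are small enough. Thus, for all $n\in\mathcal M$ and all $u,u',y$ as above,
\begin{equation}
\label{eq:cont}
|V_n(u)-V_n(u')|\le ar,\qquad|\GG_n(u,y)-V_n(u)|\le ar.
\end{equation}
Write $V=V_m$. Lemma \ref{lemma:vc} with $p=1$ also gives $|V(u)|\le\Lambda r\|u\|$ for all $u$, where $\Lambda=C\sqrt L\ge1$.

Put $\rho_1=a\rho/(2\Lambda)$. We claim that
\begin{equation}
\label{eq:cont2}
|V(x)-V(x')|\le3ar\qquad\text{if }x,x'\in2B\text{ and }\|x-x'\|\le\rho_1.
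\end{equation}
If $\|x\|\le a/\Lambda$, this follows from the bound on $|V|$. Otherwise $x/\|x\|$ and $x'/\|x'\|$ are within distance $\rho$, and \eqref{eq:cont} bounds the difference by $\|x\|ar+\rho_1\Lambda r\le3ar$.

\medskip\noindent\textbf{Step 2: additivity.}
Let $\mathcal N\subset B$ be a $\rho_1/2$-net of $B$ with $|\mathcal N|\le(6/\rho_1)^d\le(6/\rho_1)^{r^2}$. For $u,v\in\mathcal N$, the kernel
\[
h=\tfrac12(h_{m,u+v}-h_{m,u}-h_{m,v})
\]
is bounded by $1$. The linear terms in Lemma \ref{lemma:projection} cancel, so $\sigma^2(h)\le Cc^{1/5}$. Lemma \ref{lemma:bernstein}(b), with $K=L+2\log(6/\rho_1)$, and the union bound give
\[
|V(u+v)-V(u)-V(v)|=2\sqrt{2\pi}\,|T(h)|\le ar\qquad\text{for all }u,v\in\mathcal N.
\]
By \eqref{eq:cont2}, the left-hand side is at most $10ar$ for all $u,v\in B$. By homogeneity, Lemma \ref{lemma:kalton} applies with $\delta=10ar$. Hence there is $Z\in\R^d$ with
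\begin{equation}
\label{eq:Z}
|V(u)-\dotp Zu|\le40ar\|u\|\le a'r\|u\|\qquad\text{for all }u\in\R^d.
\end{equation}

\medskip\noindent\textbf{Step 3: the other orders.}
Let $n\in\mathcal M$ and $\|u\|=1$. Let $\bar h$ be the kernel of order $m$ obtained by averaging $h_{n,u}$ over all $n$-subsets of its arguments. Then $\bar h^{(1)}=(n/m)h_{n,u}^{(1)}$. The kernel $h=\sqrt\alpha\,(h_{m,u}-\sqrt{m/n}\,\bar h)$ is bounded by $1$, and
\[
V(u)-V_n(u)=\sqrt{2\pi/\alpha}\;T(h),\qquad
\sqrt m\,h^{(1)}=\sqrt\alpha\,\big(\sqrt m\,h_{m,u}^{(1)}-\sqrt n\,h_{n,u}^{(1)}\big).
\]
Lemma \ref{lemma:projection} gives $\sigma^2(h)\le Cg(n)^{1/5}$. As in Step 2, we get $|V-V_n|\le ar$ on a $\rho$-net of the sphere. By \eqref{eq:cont}, $|V-V_n|\le3ar$ on the whole sphere. Together with \eqref{eq:cont} and \eqref{eq:Z}, this yields
\[
|\GG_n(u,y)-\dotp Zu|\le44ar\le\alpha r\qquad\text{for }n\in\mathcal M,\ \|u\|=1,\ |y|\le c.
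\]

Let $\mathcal E$ be the event on which the conclusions of Steps 1--3 hold. The probability of its complement is bounded by \eqref{eq:L}. It remains to bound $\|Z\|$ on $\mathcal E$.

\medskip\noindent\textbf{Step 4: the norm of $Z$ when $r\ge r_0$.}
We use the method of mixtures \citep{dlp}. Let $b=1+\alpha/3$. For unit $u$, Lemma \ref{lemma:projection} gives $2\pi\sigma^2(h_{m,u})\le1+Cc^{1/10}$. By Lemma \ref{lemma:bernstein}(a), $\E e^{V(w)/b}\le e^{\|w\|^2/2}$ for all $w\in3rB$, provided $c$ is small.

Set $x=(1+\alpha/2)r$, and let $\Pi$ be the law $\mathcal N(0,(x^2/d-1)I_d)$. The variable
\[
M=\int_{3rB}\exp\big(V(w)/b-\|w\|^2/2\big)\,\Pi(dw)
\]
satisfies $\E M\le1$. For $\|z\|=x$, a Gaussian computation gives
\[
\int_{\R^d}\exp\big(\dotp zw-\|w\|^2/2\big)\,\Pi(dw)=e^{\mathcal I(x)}.
\]
After normalization, the measure being integrated is Gaussian, with mean of norm at most $x$ and covariance at most $I_d$. Its second moment is at most $x^2+d\le\frac{13}4r^2$, so the ball $3rB$ carries at least half of the integral. By symmetry, the integral over $3rB$ is a nondecreasing function of $\|z\|$.

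Suppose that $\mathcal E$ holds and $\|Z\|>(1+\alpha)r$. Then $\|Z/b\|\ge x$. By \eqref{eq:Z} and \eqref{eq:I},
\[
M\ge\tfrac12\exp\big(\mathcal I(x)-3a'r^2\big)\ge\tfrac12\exp\big(\mathcal I(r)+\alpha^2r^2/16\big).
\]
By Markov's inequality and \eqref{eq:r0}, this has probability at most $\frac12\bar\chi(r)$. Adding \eqref{eq:L} finishes this case.

\medskip\noindent\textbf{Step 5: the norm of $Z$ when $r<r_0$.}
Now $d<r_0^2$. Let $\widetilde Z=(V(e_1),\ldots,V(e_d))$, where $e_1,\ldots,e_d$ are the coordinate vectors. On $\mathcal E$ we have $\|Z-\widetilde Z\|\le a'r\sqrt d\le\alpha r/4$. By \eqref{eq:decomp} and Lemma \ref{lemma:projection},
\[
\E\|\widetilde Z-S_N\|^2\le Cd\,\big(g(m)^{1/5}+m/N\big).
\]
Since $g(N)\le c$ and $d$ takes finitely many values, the Lindeberg--Feller theorem implies that
\[
\pr{\|\widetilde Z\|>(1+3\alpha/4)r}\le\bar\chi((1+\alpha/2)r)+o(1)\qquad\text{as }c\to0.
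\]
The $o(1)$ term is uniform over all admissible laws and parameters, as one sees by passing to subsequences. By \eqref{eq:chi}, the right-hand side of \eqref{eq:L} is bounded below by a positive function of $\alpha$ for $r<r_0$. For small $c$ it therefore exceeds the $o(1)$ term, and the total failure probability is at most $\bar\chi(r)$. \qed

\subsection{Proof of Theorem \ref{thm:tukey}}

By affine equivariance, we may assume that $X=\xi$. Then
\[
D_m(v/\sqrt m)=\inf_{\|u\|=1}\wh F_m(u,\dotp vu).
\]
Let $\alpha=\eps/12$. If $c$ is small, either condition gives $|F_m(u,y)-\frac12+\phi_0y|\le\alpha\tau$ for $|y|\le3\tau$. Under (a) this follows from \eqref{eq:BE}. Under (b) it follows by integrating the density from $0$, where $F_m(u,0)=\frac12$.

Apply Theorem \ref{thm:process} and put $w=Z\sqrt{m/N}$, so that $\|w\|\le(1+\alpha)\tau$. For all unit $u$ and $|y|\le3\tau$,
\[
\left|\wh F_m(u,y)-\tfrac12+\phi_0(y-\dotp wu)\right|\le2\alpha\tau.
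\]
Taking $y=\dotp wu$ shows that $D_m(w/\sqrt m)\ge\frac12-2\alpha\tau$.

Next, let $\|v-w\|\ge\rho\tau$ with $\rho\in[0,1]$. Choose a unit $u$ with $\dotp{v-w}u=\|v-w\|$. Since $\wh F_m(u,\cdot)$ is nonincreasing,
\[
D_m(v/\sqrt m)\le\wh F_m(u,\dotp wu+\rho\tau)\le\tfrac12-\phi_0\rho\tau+2\alpha\tau.
\]
The case $\rho=0$ completes the bound on the maximal depth. Since $11\phi_0>4$, the case $\rho=11\alpha$ shows that $\|\sqrt m\,\wh\mu-w\|<11\alpha\tau$. Hence $\sqrt N\|\wh\mu\|\le(1+12\alpha)r$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

We work in standardized coordinates. That is, we replace $\psi$ by $\bar\psi$ and $\theta$ by $\Sigma^{-1/2}H(\theta-\theta_\ast)$, which preserves all depths. Let $A$ be a multiple of $\Sigma^{1/2}H^{-1}\Sigma^{1/2}$ such that $I_d\preceq A\preceq\kappa I_d$. Monotonicity of subgradients gives
\[
\dotp{\bar\psi(x,v)-\bar\psi(x,v')}{A(v-v')}\le0.
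\]
Consequently,
\begin{equation}
\label{eq:mono}
s\mapsto\dotp{\bar\psi(x,v+sA^{-1}u)}u\quad\text{is nonincreasing for all }x,v,u.
\end{equation}

The proof of the next lemma uses the PAC-Bayesian inequality, as in \citet{audibert} and \citet{giulini}. The smoothing is made possible by \eqref{eq:mono}, so no continuity is needed.

\begin{lemma}
\label{lemma:monotone}
Let $n\le N$, $\beta\in(0,1)$ and $s>0$. With probability at least $1-e^{-s}$, for all $\|v\|\le\frac12$ and $\|u\|=1$,
\[
\binom Nn^{-1}\sum_{|J|=n}I\{|R_J(v,u)|>\beta\}
\le\frac{96\,\omega(n)}\beta+\frac{16n}N\left(d\log\frac{24\kappa}\beta+s\right).
\]
\end{lemma}

\begin{proof}
Let $Y_1,Y_2$ be uniform on $B$, let $\iota$ be a uniform random sign, and let the three be independent. Put
\[
u_1=u+Y_1,\qquad v'=v+\iota\,\frac\beta8A^{-1}u_1,\qquad u'=u_1+Y_2.
\]
Denote the law of $(v',u')$ by $\nu_{v,u}$. It is supported on $B\times3B$. Its density with respect to the uniform law $\Pi$ on $B\times3B$ is at most $(8\kappa/\beta)^d3^d$.

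Fix the sample and $J$, and suppose that $R_J(v,u)>\beta$. The function $R_J$ is linear in its second argument and $Y_1$ is symmetric. So with probability at least $\frac14$ we have both $R_J(v,u_1)>\beta$ and $\iota=1$. In that case \eqref{eq:R} and \eqref{eq:mono} give
\[
R_J(v',u_1)\ge R_J(v,u_1)-\frac\beta8\dotp{A^{-1}u_1}{u_1}>\frac\beta2.
\]
By the symmetry of $Y_2$, we then have $R_J(v',u')>\beta/2$ with conditional probability at least $\frac12$. The case $R_J(v,u)<-\beta$ is the same with $\iota=-1$. Therefore
\[
I\{|R_J(v,u)|>\beta\}\le8\,\nu_{v,u}\{|R_J|>\beta/2\}.
\]
Let $f(v',u')$ be the fraction of the sets $J$ with $|R_J(v',u')|>\beta/2$. The left-hand side of the claim is at most $8\int f\,d\nu_{v,u}$.

On $B\times3B$, Markov's inequality gives $\E f\le6\omega(n)/\beta$. With $k=\lfloor N/n\rfloor$, Hoeffding's comparison yields
\[
\E e^{kf}\le(1+(e-1)\E f)^k\le e^{12k\omega(n)/\beta}.
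\]
Hence $\log\int e^{kf}d\Pi\le12k\omega(n)/\beta+s$ with probability at least $1-e^{-s}$. By the variational formula for relative entropy, for all $(v,u)$,
\[
k\int f\,d\nu_{v,u}\le\log\int e^{kf}d\Pi+d\log\frac{24\kappa}\beta.
\]
The claim follows since $k\ge N/(2n)$.
\end{proof}

We choose the constants in the following order, each sufficiently small: first $\alpha=\alpha(\eps)$, then $\tau_0=\tau_0(\alpha,\kappa)$, and last $c$. We set $\gamma=\eps\tau_0/20$. Let $m$ be the order defined in part (b). It exists because $c\le\tau_0^2$. Put $\tau=r\sqrt{m/N}$. Then
\begin{equation}
\label{eq:tau}
\tau_0/\sqrt2<\tau\le\tau_0,\qquad\text{and hence}\qquad\phi_0\eps\tau/2>2\gamma.
\end{equation}
Below, $n$ ranges over the orders $m_j\le m$.

\medskip\noindent\textbf{Step 1: the good event.}
We intersect the following events.
\begin{enumerate}
\item[(E1)] The event of Theorem \ref{thm:process} with $(1+\eps/4)r$ in place of $r$. On it, $\|Z\|\le(1+\eps/2)r$.
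\item[(E2)] For each $n<\alpha m$, the event of Lemma \ref{lemma:vc} with $p=1$ and $s=r^2\sqrt{m/n}$. On it, $\sup|\wh F_n-F_n|\le C(n/m)^{1/4}\tau\le C\alpha^{1/4}\tau$.
\item[(E3)] For each $n$, the event of Lemma \ref{lemma:monotone} with $\beta=\alpha\tau$ and $s=r^2\sqrt{m/(\alpha n)}$. Since $dn/N\le\tau^2$, the bound in that lemma is at most
\[
\frac{96c}{\alpha\tau}+16\tau^2\left(\log\frac{24\kappa}{\alpha\tau}+\frac1{\sqrt\alpha}\right)\le\alpha\tau,
\]
by the choice of $\tau_0$ and $c$.
\end{enumerate}
The orders are dyadic, so the total failure probability is at most
\[
\bar\chi((1+\eps/4)r)+Ce^{-r^2/\sqrt\alpha}.
\]
By \eqref{eq:chi}, this is at most $\bar\chi(r)$ if $\alpha$ is small. The rest of the proof is deterministic.

Put $w_n=Z\sqrt{n/N}$ and $w=w_m$, so that $\|w\|\le(1+\eps/2)\tau$. For all $n$, all unit $u$ and $|y|\le5\tau$,
\begin{equation}
\label{eq:local}
\left|\wh F_n(u,y)-\tfrac12+\phi_0(y-\dotp{w_n}u)\right|\le C\alpha^{1/4}\tau.
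\end{equation}
Indeed, the error in \eqref{eq:BE} is at most $Cc+125\tau^3\le\alpha\tau$. For $n\ge\alpha m$ we combine this with (E1). For $n<\alpha m$ we combine it with (E2) and the bound $\|w_n\|\le2\sqrt\alpha\,\tau$.

Let $p_n(v,u)$ be the fraction of the $n$-subsets $J$ with $\sum_{j\in J}\dotp{\bar\psi(X_j,v/\sqrt n)}u\ge0$. Thus $D_n(v/\sqrt n)=\inf_up_n(v,u)$. By \eqref{eq:R}, the condition on $J$ reads $\dotp{S_J}u\ge\dotp vu+R_J(v,u)$. Hence (E3) gives, for $\|v\|\le\frac12$,
\begin{equation}
\label{eq:sandwich}
\wh F_n(u,\dotp vu+\alpha\tau)-\alpha\tau\le p_n(v,u)\le\wh F_n(u,\dotp vu-\alpha\tau)+\alpha\tau.
\end{equation}

\medskip\noindent\textbf{Step 2: bounds on the depth.}
Take $v=w_n$, and then $v=0$, in \eqref{eq:sandwich}. Together with \eqref{eq:local}, this gives
\begin{align}
D_n(Z/\sqrt N)&\ge\tfrac12-C\alpha^{1/4}\tau\quad\text{for all }n,\label{eq:lower}\\
D_m(0)&\ge\tfrac12-\phi_0\|w\|-C\alpha^{1/4}\tau.\label{eq:lower0}
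\end{align}
We claim that for $0<\rho\le\frac52$ and all $v\in\R^d$ with $\|v-w\|\ge\rho\tau$,
\begin{equation}
\label{eq:upper}
D_m(v/\sqrt m)\le\tfrac12-\phi_0\rho\tau+C\alpha^{1/4}\tau.
\end{equation}
If $\|v\|\le\frac12$, let $v'=v$ and $u=(v-w)/\|v-w\|$. If $\|v\|>\frac12$, let $v'=v/(2\|v\|)$ and $u=Av/\|Av\|$. In the second case, $v-v'$ is a positive multiple of $A^{-1}u$, so $p_m(v,u)\le p_m(v',u)$ by \eqref{eq:mono}. Moreover, $\dotp{v'}u\ge1/(2\kappa)\ge4\tau$. In both cases,
\[
D_m(v/\sqrt m)\le p_m(v',u),\qquad\|v'\|\le\tfrac12,\qquad\dotp{v'}u\ge\dotp wu+\rho\tau.
\]
By \eqref{eq:sandwich} and the monotonicity of $\wh F_m(u,\cdot)$,
\[
D_m(v/\sqrt m)\le\wh F_m(u,\dotp wu+\rho\tau-\alpha\tau)+\alpha\tau.
\]
Now \eqref{eq:local} proves the claim.

\medskip\noindent\textbf{Step 3: conclusion.}
If $\alpha$ is small, the terms $C\alpha^{1/4}\tau$ in \eqref{eq:lower}--\eqref{eq:upper} are at most $\gamma/2$. Replacing at most $cr^2$ observations affects a fraction at most $cr^2n/N\le c\le\gamma/2$ of the $n$-subsets. So \eqref{eq:lower}--\eqref{eq:upper} hold with $\gamma$ in place of $C\alpha^{1/4}\tau$, both for the original sample and for every such modification. This takes care of part (c).

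By \eqref{eq:lower}, the point $Z/\sqrt N$ belongs to every $K_j$ with $m_j\le m$. The definition of $\wh\theta$ therefore implies that $D_m(\wh\theta)\ge\frac12-\gamma$. By \eqref{eq:tau} and by \eqref{eq:upper} with $\rho=\eps/2$,
\[
\|\sqrt m\,\wh\theta-w\|<\eps\tau/2.
\]
Thus $\sqrt m\,\|\wh\theta\|\le(1+\eps)\tau$, which is part (a).

The threshold that defines $\mathcal C$ equals $\frac12-\phi_0(1+\eps)\tau$. By \eqref{eq:lower0} and \eqref{eq:tau}, the origin belongs to $\mathcal C$. By \eqref{eq:upper} with $\rho=1+3\eps/2$, every $\theta\in\mathcal C$ satisfies $\|\sqrt m\,\theta-w\|<(1+3\eps/2)\tau$. Hence $\sqrt m\,\|\theta-\wh\theta\|\le(1+2\eps)\tau$, which is part (b). \qed

\subsection{Proof of Proposition \ref{prop:rado}}

Take independent Poisson coordinates with means $m^{-1}\log(1+1/j)$, $j=1,\ldots,d$. The sum $Y$ of $m$ independent copies has independent coordinates, and $\pr{Y_j=0}=j/(j+1)$. Let $T$ be the index of the last nonzero coordinate of $Y$, with $T=0$ if $Y=0$. Then $\pr{T\le j}=(j+1)/(d+1)$, so $T$ is uniform on $\{0,\ldots,d\}$.

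A point with a negative coordinate has depth $0$. The origin lies in the half-space $\{\sum_ix_i\le0\}$, which has mass $\pr{T=0}$. For any other point $z$, let $j$ be the last index with $z_j>0$. The half-space $\{x_j-M\sum_{i>j}x_i\ge z_j\}$ contains $z$. As $M\to\infty$, its mass tends to a limit that is at most $\pr{T=j}=\frac1{d+1}$. \qed

\end{document}
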